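# ADVERSARIALLY ROBUST COUNT-MIN SKETCH WITH FEW ROWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An update to Count-Min Sketch changes one counter per row, so the number of rows determines how fast a stream can be processed. To keep the error below $\epsilon\|\boldsymbol a\|_1$ on all inputs, the usual minimum rule needs $1/\epsilon$ rows. We ask whether this is a limitation of the table or only of the way in which it is read.

The answer depends on whether the rows are independent. Let $S$ be the size of the domain, and allow about $S^{1/k}$ buckets per row. We give correlated linear hash functions and an inclusion–exclusion estimator for which $O(\epsilon^{-1/r})$ rows suffice, for all fixed $k$ and $r$, once $S\ge\mathrm{poly}(1/\epsilon)$. For larger domains, $O(k\log^2(1/\epsilon))$ rows suffice.

We also give attacks that apply to every estimator. On large domains, independent universal hash functions require $\Omega(k/\epsilon)$ rows, which is tight, and linear hash functions require $\Omega(k\log(1/\epsilon))$ rows however they are correlated.

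## 1 INTRODUCTION

Count-Min Sketch (CMS), due to Cormode and Muthukrishnan (2005), summarizes a frequency vector $\boldsymbol a$ over a domain of size $S$ in $R$ hash tables, called *rows*, of $B$ buckets each. It handles both insertions and deletions. When the input is fixed in advance, a constant number of rows gives error $\epsilon\|\boldsymbol a\|_1$ on a given query with constant probability. Better accuracy costs memory, but it does not slow down updates.

**Adversarial robustness.** This changes when updates may depend on earlier answers, as in the model of Ben-Eliezer et al. (2022). The paper *Adversarial Robustness of Count-Min Sketch*, cited below as ARCMS, shows that $O(k/\epsilon)$ independent universal hash functions with $O(S^{1/k}/\epsilon)$ buckets each make CMS correct on all inputs simultaneously. Its authors point out that one may want a small $k$, at the price of more buckets, in order to have fewer rows.

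No choice of $k$ removes the factor $1/\epsilon$. If $S>RB$, some element $x$ shares each of its buckets with another element. Picking one such element per row gives a *cover set* (Markelon et al. (2023); ARCMS). Inserting it raises all counters of $x$, and their minimum is then wrong by at least $\|\boldsymbol a\|_1/R$.

However, the cover set also changes other counters, which the minimum rule never reads. This leads to our question: *if the estimator may read the whole table, how many rows does a robust CMS need?*

**Our results: securing CMS with few rows.** We keep the table and the update rule of CMS, and change the hash functions and the estimator. All of our guarantees hold for every input simultaneously, even if the adversary knows the hash functions.

- For fixed $k$ and $r$, it suffices to use $O(\epsilon^{-1/r})$ rows of $O(S^{1/k})+\mathrm{poly}(1/\epsilon)$ buckets (Theorem 4). An update takes $O(\epsilon^{-1/r})$ arithmetic operations, and the hash functions can be chosen deterministically (Theorem 11).
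- If $1/\epsilon=S^{o(1)}$, then $O(\epsilon^{-1/r}\log S)$ rows of $S^{o(1)}$ buckets suffice (Corollary 5).
- If $S$ is large enough in terms of $k$ and $\epsilon$, then $O(k\log^2(1/\epsilon))$ rows of $S^{1/k}$ buckets suffice (Theorem 10).

We view elements as multivariate polynomials and hash them by restriction to hyperplanes. Two intersecting hyperplanes carry common information, and the estimator uses it to cancel collisions. The error that remains is an Euler characteristic, which we bound.

**Our results: attacking every estimator.** Correlation is necessary for these savings. With independent universal hash functions, no estimator improves on the row count of ARCMS by more than a constant factor. With linear hash functions, our row count is optimal up to one logarithmic factor. The table summarizes the case $B\le S^{1/k}$, for $k\ge4$, small $\epsilon$ and sufficiently large $S$.

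| Hash functions | Estimator | Rows | Source |
|---|---|---|---|
| arbitrary | minimum | $\ge 1/\epsilon$ | cover sets |
| independent, universal | minimum | $O(k/\epsilon)$ | ARCMS |
| independent, universal | any | $\Omega(k/\epsilon)$ | Theorem 12 |
| correlated, linear | inclusion–exclusion | $O(k\log^2(1/\epsilon))$ | Theorem 10 |
| linear | any | $\Omega(k\log(1/\epsilon))$ | Theorem 13 |

The gains are asymptotic and concern updates only. Our queries scan entire rows, and we do not reach space $\mathrm{poly}(1/\epsilon,\log S)$ for general $S$.

**Related results.** Deterministic point query sketches were built from codes and incoherent matrices by Ganguly and Majumder (2007) and Nelson et al. (2014). Nelson and Nguyễn (2013) proved that an $\epsilon$–incoherent matrix with $S$ columns and $o(S/\log(1/\epsilon))$ rows has a column with $\Omega(1/\epsilon)$ non-zero entries. Our results show that this barrier does not extend to the point query problem itself. The update time lower bound of Larsen et al. (2015) is stated for constant $\epsilon$.

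One can also save rows by tensoring, in the spirit of Indyk and Szarek (2010): split the key into $r$ blocks, hash one block, and keep the others unchanged. This needs at least $S^{1-1/r}$ buckets. We know of no earlier linear sketch with fewer than $\sqrt S$ counters that is correct on all inputs and changes $o(1/\epsilon)$ counters per update. Gribelyuk et al. (2026) find heavy hitters robustly in space $\mathrm{poly}(1/\epsilon,\log S)$ in a different setting, with hidden randomness and streams of polynomial length.

The generic grids of Section 3.2 are an analogue of maximally recoverable tensor codes (Gopalan et al. (2017); Panteleev and Kalachev (2024)). Using Betti numbers and Euler characteristics to obtain combinatorial bounds is an idea from the study of decision trees (Ben-Or (1983); Björner et al. (1992); Yao (1992)). Our first attack corrects a simple vector to an exact kernel vector, a strategy that Guruswami et al. (2021) used in $\ell_2$ for sparse random matrices.

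## 2 REVIEW OF COUNT-MIN TABLES AND THEIR ESTIMATORS

**Preliminaries.** Let $[n]=\{0,\dots,n-1\}$. Logarithms are binary unless a base is given. The domain $\Omega$ has $S\ge4$ elements, $\epsilon\in(0,1/2]$, and frequency vectors $\boldsymbol a\in\mathbb R^\Omega$ are non-negative.

**The table.** Each row $u$ has a hash function $h_u$ from $\Omega$ to a set of $B$ buckets. An update $(x,\Delta)$ adds $\Delta$ to bucket $h_u(x)$ of every row $u$. The table is therefore a linear function $A\boldsymbol a$ of the frequency vector, and each of its rows sums to $\|\boldsymbol a\|_1$. An *estimator* computes a number $\widehat{a_x}$ from $x$, the table and the hash functions.

**Definition 2.1.** *A table with an estimator is **$\epsilon$–robust** if $a_x\le\widehat{a_x}\le a_x+\epsilon\|\boldsymbol a\|_1$ for all frequency vectors $\boldsymbol a$ and all $x\in\Omega$.*

This is the guarantee that ARCMS obtains from universal hashing. It places no limit on the adversary's knowledge or number of operations. We use the following standard consequence.

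**Fact 1.** *If a table is $\epsilon$–robust with some estimator and $Av=0$, then $|v_x|\le\epsilon\|v\|_1/2$ for every $x$.*

*Proof.* The positive and negative parts of $v$ have the same table, and hence the same norm $\|v\|_1/2$. One estimate must be valid for both, and their frequencies at $x$ differ by $|v_x|$. $\square$

### 2.1 Hash Functions

A random function $h:\Omega\to[B]$ is *universal* if $\Pr[h(x)=h(y)]\le1/B$ for all $x\ne y$. This includes the random oracle model. If $\Omega$ is an abelian group, we call $h$ *linear* if it is a homomorphism to a group with at most $B$ elements.

Our construction has integer parameters $r\ge1$, $d\ge2$ and $s\ge2$. Put $N=d^r$, and let $q$ be a prime with $q^N\ge S$. Let $\mathcal P$ be the space of polynomials in $\mathbb F_q[T_0,\dots,T_{r-1}]$ of degree less than $d$ in each variable. We regard $\Omega$ as a subset of $\mathcal P$, using the $N$ base–$q$ digits of an element as coefficients.

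**Definition 2.2.** *A **grid table** has $R=rs$ rows, indexed by pairs $u=(j,i)\in[r]\times[s]$. We call $j$ the **direction** of $u$. Each row has a value $\gamma_u\in\mathbb F_q$, and $h_u(x)$ is the polynomial obtained from $x$ by substituting $T_j=\gamma_u$. The family $\gamma=(\gamma_u)$ is the **grid**.*

There are $B=q^{N/d}$ buckets per row. Each $h_u$ is linear on $\mathcal P$ and takes $O(N)$ field operations to evaluate.

## 3 MAKING COUNT-MIN SKETCH ROBUST WITH FEW ROWS

A *pattern* is a set $I$ of rows with at most one row in each direction. There are $(s+1)^r$ patterns. Write $x|_I$ for the result of applying to $x$ the substitutions of all rows in $I$, and define

$$C_I(x)=\sum_{y\in\Omega:\ y|_I=x|_I}a_y.$$

If $u\in I$, then $h_u(y)$ determines $y|_I$, so $C_I(x)$ is a sum of counters in row $u$. Thus the table determines $C_I(x)$ for every non-empty $I$. Our estimator is

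$$\widehat{a_x}=\frac\epsilon2\|\boldsymbol a\|_1-\sum_{I\ne\varnothing}(1-s)^{-|I|}\,C_I(x).\tag{1}$$

It can be evaluated by scanning one row for each pattern.

To see the cancellation, take $r=2$. An element that collides with $x$ in row $u$ is counted in $C_{\{u\}}(x)$, and also in $C_I(x)$ for the $s$ patterns $I$ of size two that contain $u$. Together these terms give it weight

$$\frac1{s-1}-\frac s{(s-1)^2}=-\frac1{(s-1)^2}.$$

So this collision costs $O(1/R^2)$ rather than $1/R$.

To describe the error in general, define for $z\in\mathcal P$

$$Z(z)=\{I: z|_I=0\},\qquad \chi(z)=\sum_{I\in Z(z)}(1-s)^{r-|I|}.$$

Any pattern containing a member of $Z(z)$ is also in $Z(z)$. Note that $\chi(0)=(s+(1-s))^r=1$.

**Lemma 2.** *Suppose that $|\chi(z)|\le\kappa^r$ for all $z\in\mathcal P$, where $\kappa\ge1$, and that $s-1\ge\kappa(2/\epsilon)^{1/r}$. Then the grid table with estimator (1) is $\epsilon$–robust.*

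*Proof.* Since $C_\varnothing(x)=a_x$, we have

$$a_x+\frac\epsilon2\|\boldsymbol a\|_1-\widehat{a_x}=\sum_I(1-s)^{-|I|}C_I(x)=(1-s)^{-r}\sum_y\chi(y-x)\,a_y.$$

The last expression has absolute value at most $(\kappa/(s-1))^r\|\boldsymbol a\|_1\le\frac\epsilon2\|\boldsymbol a\|_1$. $\square$

It remains to bound $\chi$ independently of $s$. This is impossible for some grids: if $r=2$, $q\ge s$ and $\gamma_{(j,i)}=i$, then $\chi(T_0-T_1)=s$. We give two bounds. The first works over small fields, and the second has a much better dependence on $r$.

### 3.1 Random Grids

**Lemma 3.** *Let $L$ be a positive integer, and let the values $\gamma_u$ be independent and uniform in $\mathbb F_q$. Except with probability at most $q^N\big(d(s+1)^r/q\big)^L$, every $z\in\mathcal P$ satisfies $|\chi(z)|\le(2L)^r$.*

*Proof.* Call a sequence of patterns $I_1,I_2,\dots$ *fresh* if each $I_t$ contains a row $u_t$ that belongs to no earlier pattern. Fix $z\ne0$ and a fresh sequence of length $L$. If $I_t$ is an inclusion–minimal member of $Z(z)$, then the event

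$$E_t:\qquad z|_{I_t\setminus\{u_t\}}\ne0\quad\text{and}\quad z|_{I_t}=0$$

occurs. Condition on all grid values other than $\gamma_{u_t}$. This determines $E_1,\dots,E_{t-1}$ and the polynomial $z|_{I_t\setminus\{u_t\}}$. If that polynomial is non-zero, fewer than $d$ values of $\gamma_{u_t}$ turn it into zero. By induction, $\Pr[E_1\cap\dots\cap E_L]\le(d/q)^L$.

There are fewer than $q^N$ choices of $z$ and at most $(s+1)^{rL}$ sequences. So, except with the stated probability, no $z\ne0$ has a fresh sequence of $L$ minimal members of $Z(z)$. Assume this, and fix $z\ne0$.

Take a longest fresh sequence of minimal members of $Z(z)$, and let $U$ be its union. Every minimal member is contained in $U$, since otherwise the sequence could be extended. Hence $I\in Z(z)$ if and only if $I\cap U\in Z(z)$. The number $w_j$ of rows of $U$ in direction $j$ is less than $L$.

Group the terms of $\chi(z)$ according to $I'=I\cap U$. In a direction $j$ not used by $I'$, the pattern $I$ has either no row, which gives a factor $1-s$, or one of the $s-w_j$ rows outside $U$. These possibilities add up to $1-w_j$. Therefore

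$$|\chi(z)|=\Bigg|\sum_{\substack{I'\in Z(z)\\ I'\subseteq U}}\ \prod_{j\text{ not used by }I'}(1-w_j)\Bigg|\le\prod_{j\in[r]}\big(w_j+|1-w_j|\big)\le(2L)^r.\qquad\square$$

**Theorem 4.** *Fix integers $k\ge2$ and $r\ge1$. For all $S$ and $\epsilon$, there is a random grid table with*

$$R=O(\epsilon^{-1/r})\qquad\text{and}\qquad B=O\big(S^{1/k}+\epsilon^{-2k^{r-1}}\big)$$

*that is $\epsilon$–robust with probability at least $1-1/S$. Updates take $O(\epsilon^{-1/r})$ arithmetic operations, and queries take $O(B/\epsilon)$.*

*Proof.* Set $d=k$ and

$$L=4N,\qquad s=1+\lceil8N(2/\epsilon)^{1/r}\rceil,\qquad q_0=\max\{k^2(s+1)^{2r},\,S^{1/N}\}.\tag{2}$$

Choose a prime $q\in[q_0,2q_0]$. Then $d(s+1)^r/q\le q^{-1/2}$, so Lemma 3 fails with probability at most $q^{N-2N}\le1/S$. Otherwise Lemma 2 applies with $\kappa=8N$.

For fixed $k$ and $r$ we have $s=O(\epsilon^{-1/r})$ and $q=O(\epsilon^{-2}+S^{1/N})$. This gives the bounds on $R=rs$ and $B=q^{N/k}$. An update evaluates $R$ hash functions, and a query makes $O(1/\epsilon)$ scans. $\square$

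Letting $k$ grow reduces the space below every power of $S$, provided that $1/\epsilon=S^{o(1)}$.

**Corollary 5.** *Fix $r\ge1$, and suppose that $\lambda=\log(\epsilon^{-1}\log S)$ is at most $\log S$. There is a random grid table with*

$$R=O\big(\epsilon^{-1/r}\lambda^{-1}\log S\big)\qquad\text{and}\qquad\log B=O\big(\lambda^{1/r}(\log S)^{1-1/r}\big)$$

*that is $\epsilon$–robust with probability at least $1-1/S$.*

*Proof.* Use the parameters (2) with $k=\max\{2,\lceil(\lambda^{-1}\log S)^{1/r}\rceil\}$. The proof of robustness above holds for every $k$. Now $N=\Theta(\lambda^{-1}\log S)$ and $\log q=O(\lambda)$, and the bounds follow from $R=rs$ and $\log B=k^{r-1}\log q$. $\square$

### 3.2 Generic Grids

The preceding argument uses $\kappa=8d^r$, which is too large when $r$ is about $\log(1/\epsilon)$. We now obtain $\kappa=2rd$ over larger fields.

Replace the grid values by indeterminates $\Gamma=(\Gamma_u)$. Each coefficient of $z|_I$ is then a linear form in the $N$ coefficients of $z$. Over all patterns there are $M=(s+d)^r$ such forms. Let $G$ be the $N\times M$ matrix that has them as columns. Every entry of $G$ is either zero or a monomial in $\Gamma$ of degree less than $rd$, and each column involves at most $r$ indeterminates. Since $rd\le N$, every minor of $G$ has degree less than $N^2$. The absolute values of its coefficients sum to at most $N!$.

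**Definition 3.1.** *A grid $\gamma$ over $\mathbb F_q$ is **generic** if every minor of $G$ that is non-zero in $\mathbb Z[\Gamma]$ is also non-zero at $\gamma$.*

We will show that, for a generic grid, $\chi(z)$ is the Euler characteristic of a real algebraic set defined by equations of low degree. The following theorem then applies.

**Fact 6** (Milnor (1964), Theorem 2). *If $V\subseteq\mathbb R^r$ is the common zero set of finitely many real polynomials of degree at most $D$, then the sum of the Betti numbers of $V$ is at most $D(2D-1)^{r-1}$.*

We first pass to characteristic zero. For $F\in\mathbb Q(\Gamma)[T]$, let $F|_I$ denote the result of substituting $T_j=\Gamma_{(j,i)}$ for all $(j,i)\in I$.

**Lemma 7.** *Let the grid be generic and let $z\in\mathcal P$ be non-zero. There is a polynomial $F(\Gamma;T)$ with integer coefficients, of degree less than $d$ in each $T_j$, such that $F|_I=0$ if and only if $I\in Z(z)$.*

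*Proof.* By genericity, every set of columns of $G$ has the same rank over $\mathbb Q(\Gamma)$ as it has over $\mathbb F_q$ after substituting $\gamma$. Let $\mathcal E$ be the $\mathbb Q(\Gamma)$–space of polynomials of degree less than $d$ in each $T_j$ on which all forms belonging to patterns in $Z(z)$ vanish.

Let $I\notin Z(z)$. Some form belonging to $I$ is non-zero at $z$. Over $\mathbb F_q$, this form is therefore outside the span of the forms belonging to $Z(z)$. The same then holds over $\mathbb Q(\Gamma)$, so $\{F\in\mathcal E:F|_I=0\}$ is a proper subspace of $\mathcal E$. A vector space over an infinite field is not a finite union of proper subspaces. Choose $F$ outside all of them and clear denominators. $\square$

Fix real numbers $\alpha_u$, one for each row, that are algebraically independent over $\mathbb Q$. Define

$$H_I=\{t\in\mathbb R^r:\ t_j=\alpha_{(j,i)}\text{ for all }(j,i)\in I\},\qquad V(z)=\bigcup_{I\in Z(z)}H_I.$$

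The polynomial $F(\alpha;T)$ vanishes on $V(z)$, but it may have other zeros. We remove any such zero by moving at most $r$ grid values, and we compensate for each moved value with one linear factor.

**Lemma 8.** *Let the grid be generic and let $z\ne0$. For every $p\in\mathbb R^r\setminus V(z)$, some real polynomial of total degree at most $rd$ vanishes on $V(z)$ but not at $p$.*

*Proof.* Let $J=\{(j,i):p_j=\alpha_{(j,i)}\}$. This is a pattern and $p\in H_J$, so $J\notin Z(z)$. The polynomial $F$ of Lemma 7 thus satisfies $F|_J\ne0$.

Let $K$ be a maximal set of rows such that $(\alpha_u)_{u\in K}$ is algebraically independent over $\mathbb Q(p)$. It is disjoint from $J$. All $rs$ numbers $\alpha_u$ are algebraic over $\mathbb Q(p,(\alpha_u)_{u\in K})$, a field of transcendence degree at most $r+|K|$. Hence $|K|\ge rs-r$, and the set $U$ of rows outside $J\cup K$ has at most $r$ elements.

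For $b\in\mathbb R^{r\times s}$ and $\tau\in\mathbb R^r$, write $b+\tau$ for the array with entries $b_{(j,i)}+\tau_j$. Fix $b_u=\alpha_u$ for $u\in J$, and consider

$$\Phi=F(b+\tau;\ p+\tau)$$

as a polynomial in $\tau$ and the remaining $b_u$. Its coefficients lie in $\mathbb Q(p)$, because $\alpha_u$ is a coordinate of $p$ for $u\in J$.

We claim that $\Phi\ne0$. Since $F|_J\ne0$, there are real $\beta$ and $t$ with $F(\beta;t)\ne0$ and $t_j=\beta_{(j,i)}$ for all $(j,i)\in J$. Take $\tau=t-p$ and $b=\beta-\tau$. For $(j,i)\in J$ this gives $b_{(j,i)}=p_j=\alpha_{(j,i)}$, as required, and $\Phi$ takes the value $F(\beta;t)$.

By algebraic independence, $\Phi$ remains a non-zero polynomial after we also fix $b_u=\alpha_u$ for $u\in K$. Choose real values of $\tau$ and $(b_u)_{u\in U}$ at which it is non-zero, and set

$$P(T)=F(b+\tau;\ T+\tau)\prod_{(j,i)\in U}\big(T_j-\alpha_{(j,i)}\big).$$

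The degree of $P$ is at most $r(d-1)+r=rd$. Since $U$ is disjoint from $J$, we have $P(p)\ne0$.

Finally, let $I\in Z(z)$. If $I$ meets $U$, one of the linear factors vanishes on $H_I$. Otherwise $b_u=\alpha_u$ for all $u\in I$, and the first factor vanishes on $H_I$ because $F|_I=0$. $\square$

**Lemma 9.** *If the grid is generic, then $|\chi(z)|\le(2rd)^r$ for every $z\in\mathcal P$.*

*Proof.* We may assume that $z\ne0$. By Lemma 8, $V(z)$ is the common zero set of a basis of the space of polynomials of degree at most $rd$ that vanish on it. By Fact 6, its Euler characteristic has absolute value at most $(2rd)^r$. We show that this Euler characteristic is $\chi(z)$.

Consider the box $X=\prod_j[\min_i\alpha_{(j,i)},\max_i\alpha_{(j,i)}]$. Moving each point along the segment to its nearest point in $X$ preserves every $H_I$. Hence $V(z)$ deformation retracts onto $V(z)\cap X$.

The numbers $\alpha_u$ divide each side of $X$ into $s$ points and $s-1$ open intervals, and the products of these are the cells of a cubical complex. The factors of a cell that are points form a pattern $I$. There are $(s-1)^{r-|I|}$ cells with pattern $I$, each of dimension $r-|I|$. They lie in $V(z)$ if $I\in Z(z)$, and are disjoint from it otherwise. The Euler characteristic of $V(z)\cap X$ is therefore

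$$\sum_{I\in Z(z)}(-1)^{r-|I|}(s-1)^{r-|I|}=\chi(z).\qquad\square$$

**Theorem 10.** *Let $k,r\ge1$ be integers and $\delta\in(0,1)$. Put $d=k+1$, $N=d^r$, $s=1+\lceil2rd(2/\epsilon)^{1/r}\rceil$ and $M=(s+d)^r$. If $S\ge(M^{3N}/\delta)^N$, there is a random grid table with*

$$R=O(kr^2\epsilon^{-1/r})\qquad\text{and}\qquad B\le S^{1/k}$$

*that is $\epsilon$–robust with probability at least $1-\delta$. In particular, $R=O(k\log^2(1/\epsilon))$ suffices for all sufficiently large $S$. The implied constants are absolute.*

*Proof.* Choose a prime $q\in[S^{1/N},2S^{1/N}]$ and a uniformly random grid. Since $q\ge M^{3N}/\delta>N!$, every non-zero minor of $G$ is non-zero as a polynomial modulo $q$. There are at most $\sum_t\binom NtM^t=(M+1)^N$ minors. By the Schwartz–Zippel lemma, the grid fails to be generic with probability at most

$$N^2(M+1)^N/q\le M^{3N}/q\le\delta.$$

For a generic grid, Lemmas 9 and 2 give robustness.

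We have $R=rs$. Since $S\ge2^{Nk}$, we also have $B=q^{N/d}\le(2^NS)^{1/(k+1)}\le S^{1/k}$. For the last claim, take $r=\lceil\log(2/\epsilon)\rceil$. $\square$

A smaller $r$ lowers the required domain size. For fixed $k$, $\delta$ and $\eta>0$, take $r=\lceil(\eta/4)\log_d(2/\epsilon)\rceil$. Then $\epsilon^{-1/r}=O(1)$ and $N^2=O(\epsilon^{-\eta/2})$. So $O(\log^2(1/\epsilon))$ rows suffice as soon as $\log S\ge C\epsilon^{-\eta}$, with constants depending on $k$, $\delta$ and $\eta$.

### 3.3 Deterministic Grids

Each minor of $G$ involves few grid values, which lets us write down a generic grid explicitly. Similar ideas are used to construct higher order MDS codes (Brakensiek et al. (2023)).

**Theorem 11.** *Fix integers $k\ge2$ and $r\ge1$. An $\epsilon$–robust grid table with $R=O(\epsilon^{-1/r})$ and $B=O(S^{1/k})+\mathrm{poly}(1/\epsilon)$ can be constructed deterministically in time $\mathrm{poly}(B)$.*

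*Proof.* Take $d=k$ and $s=1+\lceil2rd(2/\epsilon)^{1/r}\rceil$. By Lemmas 9 and 2, it suffices to find a generic grid. Number the rows $u=1,\dots,R$. Put $m=rN$, $D=N^2$ and $W=1+N!\,(mR^m)^D$, and define

$$\gamma_u=\sum_{l\in[m]}u^l\,W^{D^l}.$$

A non-zero minor of $G$ involves at most $m$ indeterminates. Substitute $\Gamma_u=\sum_{l\in[m]}u^l\beta_l$, with new indeterminates $\beta_l$. Any $m$ or fewer of these linear forms are independent, by the Vandermonde determinant. We therefore obtain a non-zero integer polynomial in $\beta$ of degree less than $D$. The absolute values of its coefficients sum to less than $W$.

The substitution $\beta_l=Y^{D^l}$ maps its monomials to distinct powers of $Y$, with exponents less than $D^m$. At $Y=W$ the leading term outweighs all the others together. So the minor at $\gamma$ is a non-zero integer of absolute value less than $W^{D^m}$.

It follows that $\gamma$ is generic modulo any prime $q\ge W^{D^m}$. For fixed $k$ and $r$, this threshold is $\mathrm{poly}(1/\epsilon)$. Take the least prime $q\ge\max\{W^{D^m},S^{1/N}\}$, found by trial division. $\square$

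## 4 ATTACKS ON EVERY ESTIMATOR

A cover set imitates the target on the target's own counters. To defeat every estimator, we need two inputs that agree on all counters. By Fact 1, it is enough to find a kernel vector with a large coordinate. The vectors below are rational, so after scaling they give ordinary multisets. They are computed from the hash functions, and we make no claim about how many queries are needed to find them when those functions are hidden.

### 4.1 Independent Universal Hash Functions

The idea is to spread each member of a cover set uniformly over its bucket. With independent rows, its contribution to the other rows is then nearly uniform and can be cancelled.

**Theorem 12.** *Let the $R$ hash functions be independent and universal. Let $\delta\in(0,1)$, and let $t$ be a positive integer with $S\ge(9R)^4B^{3t}/\delta$. If $R<t\big(\frac1{4\epsilon}-3\big)$, then with probability at least $1-\delta$ no estimator makes the table $\epsilon$–robust.*

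*Proof.* Let $\rho=\lfloor R/t\rfloor+2$, so that $2\le\rho\le3R$. Add independent uniformly random hash functions until there are $\rho t$ in total. Combine them in groups of $t$ into functions $g_i:\Omega\to[W]$, where $i\in[\rho]$ and $W=B^t$. These are independent and universal. Let $A'$ be the table map that they define. Since $A'v=0$ implies $Av=0$, it suffices to work with $A'$.

For $i\ne j$, let $p_{ij}(b,c)$ be the fraction of elements $x$ with $g_i(x)=b$ and $g_j(x)=c$. Counting colliding pairs gives

$$\mathbb E\sum_{b,c}\big(p_{ij}(b,c)-W^{-2}\big)^2=\mathbb E\sum_{b,c}p_{ij}(b,c)^2-W^{-2}\le\frac1S.$$

By Markov's inequality, with probability at least $1-\delta$, the sum on the left is at most $\rho^2/(\delta S)$ for all $i\ne j$. Assume this. Since $S\ge64\rho^4W^3/\delta$, the Cauchy–Schwarz inequality gives, for every $b$,

$$\sum_c\big|p_{ij}(b,c)-W^{-2}\big|\le\frac1{8\rho W}.\tag{3}$$

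Let $p_i(b)$ be the fraction of elements in bucket $b$ of $g_i$. By (3), $|p_i(b)-1/W|\le1/(8\rho W)$, and so $p_i(b)\ge1/(2W)$. Let $\nu_{i,b}\in\mathbb R^\Omega$ be the uniform distribution on this bucket. For $j\ne i$, the $\ell_1$ distance between the distribution of $g_j$ under $\nu_{i,b}$ and the uniform distribution is

$$\frac1{p_i(b)}\sum_c\Big|p_{ij}(b,c)-\frac{p_i(b)}W\Big|\le2W\cdot\frac2{8\rho W}=\frac1{2\rho}.\tag{4}$$

Let $\mathcal T$ be the space of real $\rho\times W$ tables in which every row sums to zero, with the entrywise $\ell_1$ norm. For $y\in\mathcal T$, define $\Lambda y=\sum_{i,b}y_{i,b}\nu_{i,b}$. Then $\|\Lambda y\|_1\le\|y\|_1$ and $A'\Lambda y\in\mathcal T$.

Row $y_i$ of $y$ contributes exactly $y_i$ to row $i$ of $A'\Lambda y$. In each other row, the uniform parts of its contribution cancel because $y_i$ sums to zero. By (4), what remains has norm at most $\|y_i\|_1/(2\rho)$. Hence

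$$\|A'\Lambda y-y\|_1\le\tfrac12\|y\|_1,$$

so $A'\Lambda$ is invertible on $\mathcal T$ and its inverse has norm at most 2.

Take distinct $x,x'\in\Omega$, with unit vectors $e_x,e_{x'}$. The table $A'(e_x-e_{x'})$ lies in $\mathcal T$ and has norm at most $2\rho$. It therefore equals $A'\Lambda y$ for some $y\in\mathcal T$ with $\|y\|_1\le4\rho$. The vector $v=e_x-e_{x'}-\Lambda y$ satisfies $A'v=0$ and $\|v\|_1\le4\rho+2$.

Every entry of every $\nu_{i,b}$ is at most $2W/S$, so $v_x\ge1-8\rho W/S\ge1/2$. If the table were $\epsilon$–robust, Fact 1 would give $1/2\le\epsilon(2\rho+1)$. Then $R/t\ge\rho-2\ge\frac1{4\epsilon}-\frac52$, a contradiction. $\square$

In particular, suppose that $k\ge4$, $B\le S^{1/k}$ and $S\ge(9k/\epsilon)^{16}/\delta^4$. For every $R\le k/\epsilon$, the condition on $S$ in Theorem 12 holds with $t=\lfloor k/4\rfloor$. So for $\epsilon\le1/24$, independent universal hashing needs $\Omega(k/\epsilon)$ rows. This matches the upper bound of ARCMS. Together with Theorem 4, it separates independent from correlated rows already on domains of size $\mathrm{poly}(1/\epsilon)$.

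### 4.2 Linear Hash Functions

**Theorem 13.** *Let $\Omega$ be an abelian group, let all hash functions be linear, and let $t$ be a positive integer with $RB^t<S$. If some estimator makes the table $\epsilon$–robust, then $R>t\log(1/\epsilon)$.*

*Proof.* Divide the rows into $\rho=\lceil R/t\rceil$ groups of at most $t$ rows. The common kernel $K_i$ of group $i$ has index at most $B^t$, so at most $B^t$ characters of $\Omega$ are trivial on it. Since $\rho B^t<S$, some character $\psi$ is non-trivial on every $K_i$. Choose $g_i\in K_i$ with $\psi(g_i)\ne1$, and define

$$v=\sum_{J\subseteq[\rho]}(-1)^{|J|}\,e_{\sum_{i\in J}g_i}.$$

In a row of group $i$, the terms for $J\not\ni i$ and $J\cup\{i\}$ fall in the same bucket and cancel. Hence $Av=0$. Moreover, $\sum_xv_x\psi(x)=\prod_i(1-\psi(g_i))\ne0$, so $v$ is a non-zero integer vector. Since $\|v\|_1\le2^\rho$, Fact 1 gives $1\le\epsilon2^{\rho-1}$. Thus $R/t>\rho-1\ge\log(1/\epsilon)$. $\square$

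For $k\ge2$, $B\le S^{1/k}$ and $R<S^{1/k}$, we may take $t=k-1$. Theorem 10 applies with $\Omega=\mathcal P$ for every sufficiently large prime $q$. On these domains, the optimal number of linear hash functions therefore lies between $(k-1)\log(1/\epsilon)$ and $O(k\log^2(1/\epsilon))$. We leave open the exact order, and whether non-linear hash functions can do better.

## REFERENCES

ARCMS. *Adversarial robustness of Count-Min Sketch.* Manuscript.

O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *Journal of the ACM*, 2022.

M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

A. Björner, L. Lovász, and A. C.-C. Yao. Linear decision trees: volume estimates and topological bounds. *STOC*, 1992.

J. Brakensiek, M. Dhar, and S. Gopi. Improved field size bounds for higher order MDS codes. *ISIT*, 2023.

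G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

S. Ganguly and A. Majumder. CR-precis: a deterministic summary structure for update data streams. *ESCAPE*, 2007.

P. Gopalan, G. Hu, S. Kopparty, S. Saraf, C. Wang, and S. Yekhanin. Maximally recoverable codes for grid-like topologies. *SODA*, 2017.

E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854, 2026.

V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. arXiv:1001.0041, 2010.

K. G. Larsen, J. Nelson, and H. L. Nguyễn. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC*, 2015.

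S. A. Markelon, M. Filić, and T. Shrimpton. Compact frequency estimators in adversarial environments. *CCS*, 2023.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

J. Nelson, H. L. Nguyễn, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 2014.

P. Panteleev and G. Kalachev. Maximally extendable sheaf codes. arXiv:2403.03651, 2024.

A. C.-C. Yao. Algebraic decision trees and Euler characteristics. *FOCS*, 1992.
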